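\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\av}[1]{\big\langle #1\big\rangle}

\begin{document}

\title[Stability of adaptive parallel tempering]{Adaptive parallel tempering without temperature or scale constraints}
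\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The adaptive parallel tempering algorithm of Miasojedow, Moulines and Vihola tunes its temperatures and its random-walk proposals while it runs. Its convergence theory requires projecting the tuned parameters onto compact sets, and the set for the temperatures must contain their unknown limit. We prove that the temperature projection can be dropped, with no additional assumption on the target. For a class of targets that contains all finite Gaussian mixtures, the projection of the proposal scales can be dropped at the same time, provided that the ratio of two step sizes is below an explicit constant. In both cases all the adapted parameters converge almost surely, and the ergodic averages satisfy a strong law of large numbers and a central limit theorem. In the second case only the shape of the proposals remains constrained.
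\end{abstract}

\maketitle

\section{Introduction}

Many problems in Bayesian statistics and in physics come down to computing
\[
 \pi(f)=\int_{\R^d} f(x)\pi(x)\,\ud x
\]
for a density $\pi$ whose normalising constant is unknown. A random-walk Metropolis chain gives a simple estimator, and its proposal can be learned during the run \cite{hst}. Such a chain rarely crosses between distant modes of $\pi$. Parallel tempering \cite{geyer} addresses this by running chains for several powers $\pi^\beta$ and letting them exchange their states.

The powers have to be tuned. The analysis of Atchad\'e, Roberts and Rosenthal \cite{arr} suggests spacing them so that a fixed proportion of the exchanges is accepted. Miasojedow, Moulines and Vihola \cite{mmv} turned this rule into a stochastic approximation that runs alongside the sampler; see \cite{araki} for a related scheme. They proved a strong law of large numbers and the convergence of the temperatures. In their theorems the temperatures, the proposal scales and the proposal shapes are all projected onto compact sets. Their experiments used no projections, and they conjectured that none is needed \cite[Section 2.4]{mmv}. The extension by \L\k{a}cki and Miasojedow \cite{lacki} keeps the same projections.

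Fixed constraints can be replaced by restarts or expanding sets \cite{amp,av}, but these devices also alter the algorithm. Results for unaltered adaptation concern a single chain with a fixed target. Saksman and Vihola \cite{sv} removed the upper bound on the adapted covariance. Vihola \cite{vihola-asm} removed both bounds on the scale while keeping the shape constrained. Andrieu, Tadi\'c and Vihola \cite{atv} obtained recurrence by combining drift conditions for the state and for the parameter. We know of no corresponding result for the temperature adaptation. The difficulty there is that the parameter changes the target itself. As $\beta\to0$ the tempered distribution ceases to exist and its chain wanders off, and later swaps can carry remote states into the colder chains.

We show that the temperature adaptation is stable without projection, under the assumption on $\pi$ made in \cite{mmv}. Under further conditions, the temperatures and the scales are jointly stable with neither of them projected. With isotropic proposals, this validates an adaptive parallel tempering algorithm that has no constraint at all. We also prove the convergence of the proposals and a central limit theorem, which \cite{mmv} does not treat. We do not remove the constraint on the shape, so that part of the conjecture is not settled here.

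The proof is an induction over the levels, starting from the coldest. If the first $k$ temperatures stay bounded, then the $k$ lowest energies are under control whatever the hotter chains do. If the next temperature were to diverge, the system could not keep $k+1$ states in a bounded region. The swaps between levels $k$ and $k+1$ would then fail, and the adaptation would lower that temperature. A hot chain whose scale is far too large may not move at all, and in that case we show that its state is driven away by swaps with the colder chains.

Section \ref{sec:alg} defines the algorithm and Section \ref{sec:theory} states the results. Section \ref{sec:examples} checks the assumptions for two families of targets. Section \ref{sec:proofs} contains the proofs.

\section{Algorithm}\label{sec:alg}

\subsection{Parallel tempering algorithm}

We call $U=-\log(\pi/\|\pi\|_\infty)\ge0$ the energy. Fix $L\ge2$, inverse temperatures $1=\beta^{(1)}>\dots>\beta^{(L)}>0$ and covariance matrices $\Sigma^{(1)},\dots,\Sigma^{(L)}$. Write $\theta=(\Sigma^{(1:L)},\bbeta)$ and
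\[
 \Delta^{(\ell)}=\beta^{(\ell)}-\beta^{(\ell+1)},\qquad \beta^{(L+1)}=0 .
\]
Step $n$ uses independent random inputs: a uniform index $J_n\in\{1,\dots,L-1\}$, standard Gaussian vectors $Z_n^{(1)},\dots,Z_n^{(L)}$, and standard exponential variables $w_n^{(0)},\dots,w_n^{(L)}$. The state $\bX_{n-1}=X_{n-1}^{(1:L)}\in(\R^d)^L$ is updated by two moves.
\begin{itemize}
\item \emph{Swap.} With $J=J_n$, exchange the states at levels $J$ and $J+1$ if
\[
 \Delta^{(J)}\big[U(X_{n-1}^{(J+1)})-U(X_{n-1}^{(J)})\big]\le w_n^{(0)} .
\]
The result is denoted by $\bar\bX_{n-1}$.
\item \emph{Random walk.} At each level, propose $Y_n^{(\ell)}=\bar X_{n-1}^{(\ell)}+(\Sigma^{(\ell)})^{1/2}Z_n^{(\ell)}$. Set $X_n^{(\ell)}=Y_n^{(\ell)}$ if
\[
 \beta^{(\ell)}\big[U(Y_n^{(\ell)})-U(\bar X_{n-1}^{(\ell)})\big]\le w_n^{(\ell)},
\]
and $X_n^{(\ell)}=\bar X_{n-1}^{(\ell)}$ otherwise.
\end{itemize}
We denote the resulting kernel by $\bP_\theta$. Each move preserves the probability distribution $\bpi_{\bbeta}\propto\pi^{\beta^{(1)}}\otimes\dots\otimes\pi^{\beta^{(L)}}$.

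\subsection{Adaptive parallel tempering algorithm}

In the adaptive algorithm, step $n$ uses a parameter $\theta_{n-1}$ computed from the past. Fix a target acceptance rate $\alpha^*\in(0,1)$. The temperatures are given by $\beta_n^{(1)}=1$ and
\begin{align}
 \beta_n^{(\ell+1)}&=\beta_n^{(\ell)}\exp\big(-e^{\rho_n^{(\ell)}}\big),\qquad
 \rho_n^{(\ell)}=\rho_{n-1}^{(\ell)}+\gamma_{n,1}\big(\varpi_n^{(\ell)}-\alpha^*\big),\label{eq:rho}\\
 \varpi_n^{(\ell)}&=1\wedge\exp\big(-\Delta_{n-1}^{(\ell)}\big[U(X_n^{(\ell+1)})-U(X_n^{(\ell)})\big]\big)\nonumber
\end{align}
for $1\le\ell<L$. No projection is applied in \eqref{eq:rho}.

Let $\alpha_n^{(\ell)}$ be the acceptance probability of $Y_n^{(\ell)}$. The proposal covariances are $\Sigma_n^{(\ell)}=\exp(T_n^{(\ell)})\Gamma_n^{(\ell)}$, where, omitting the level,
\begin{align}
 \mu_n&=(1-\gamma_{n,2})\mu_{n-1}+\gamma_{n,2}X_n,\label{eq:mu}\\
 \Gamma_n&=\Pi_\Gamma\big[(1-\gamma_{n,2})\Gamma_{n-1}+\gamma_{n,2}(X_n-\mu_{n-1})(X_n-\mu_{n-1})^\top\big],\label{eq:Gamma}\\
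 T_n&=\Pi_T\big[T_{n-1}+\gamma_{n,3}(\alpha_n-\alpha^*)\big].\label{eq:T}
\end{align}
For $\varepsilon\in(0,1]$, let $\M_\varepsilon$ be the set of symmetric matrices with spectrum in $[\varepsilon,1/\varepsilon]$. The map $\Pi_\Gamma$ is the Euclidean projection onto $\M_\varepsilon$, which clips the eigenvalues. The map $\Pi_T$ is either the projection onto a compact interval (\emph{bounded scales}) or the identity (\emph{free scales}). The initial values are deterministic and arbitrary within the constraint sets. Apart from the omitted projections, this is the algorithm of \cite[Section 2.2]{mmv}.

\section{Theoretical results}\label{sec:theory}

\subsection{Definitions and assumptions}

Let $\F_n$ be generated by the inputs of the first $n$ steps. We write $\B_R=\{x:|x|\le R\}$, and $\partial_r g(x)=\frac{x}{|x|}\cdot\nabla g(x)$ for the radial derivative.

\begin{itemize}
\item[(\textbf{A1})] The density $\pi$ is positive, bounded and differentiable, and
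\[
 \lim_{|x|\to\infty}\partial_rU(x)=\infty,\qquad
 \liminf_{|x|\to\infty}\frac{\partial_rU(x)}{|\nabla U(x)|}>0 .
\]
\item[(\textbf{A2})] For $j=1,2,3$, we have $\gamma_{n,j}=c_j(n+1)^{-\xi_j}$ with $c_j>0$ and $\xi_j\in(1/2,1]$. Moreover $c_2\le1$.
\end{itemize}
Condition (A1) is the assumption on the target in \cite{mmv}, and (A2) is the family of step sizes used there. The next condition is needed only for free scales.
\begin{itemize}
\item[(\textbf{A3})] For some $p>1/\xi_3$,
\begin{enumerate}[(i)]
\item $\liminf_{|x|\to\infty}\partial_r(U^{1/p})(x)>0$, and $U$ is bounded by a polynomial;
\item $\displaystyle\lim_{n\to\infty}\frac{\gamma_{n,1}}{\gamma_{n,3}}<\frac{p\,\alpha^*}{2(1-\alpha^*)}$;
\item with $Z$ standard Gaussian,
\[
 \liminf_{s\to0}\ \inf_{x\in\R^d,\ \Gamma\in\M_\varepsilon}\E\Big[1\wedge\frac{\pi(x+s\Gamma^{1/2}Z)}{\pi(x)}\Big]>\alpha^* .
\]
\end{enumerate}
\end{itemize}
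The requirement $p>1/\xi_3$ is automatic when $p\ge2$. Condition (ii) can always be met by the choice of $\gamma_{n,1}$. Condition (iii) is the property that Vihola \cite[Proposition 17]{vihola-asm} uses to bound the scale of a single chain from below.

\subsection{Stability of the adaptation}

The first result does not depend on the rule by which the proposals are chosen.

\begin{theorem}\label{thm:temp}
Assume {\rm(A1)} and {\rm(A2)}. Let the temperatures follow \eqref{eq:rho}, and let the $\Sigma_n^{(\ell)}$ be any $\F_n$-measurable matrices in a fixed compact set of positive definite matrices. Then $\sup_n|\brho_n|<\infty$ almost surely.
\end{theorem}

In particular, Theorem \ref{thm:temp} covers \eqref{eq:rho}--\eqref{eq:T} with bounded scales. The second result removes $\Pi_T$ as well.

\begin{theorem}\label{thm:free}
Assume {\rm(A1)--(A3)} and consider \eqref{eq:rho}--\eqref{eq:T} with free scales. Then
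\[
 \sup_n\Big(|\brho_n|+\max_\ell|T_n^{(\ell)}|\Big)<\infty\quad\text{almost surely.}
\]
\end{theorem}

\subsection{Convergence of the adaptation and limit theorems}

Under (A1) there is a unique $\hat\brho$, with inverse temperatures $\hat\bbeta$, for which every adjacent swap has mean acceptance probability $\alpha^*$ under $\bpi_{\hat\bbeta}$ \cite[Proposition 7]{mmv}. Let $\hat\mu^{(\ell)}$ and $\hat C^{(\ell)}$ be the mean and the covariance of the $\ell$th marginal of $\bpi_{\hat\bbeta}$, and put $\hat\Gamma^{(\ell)}=\Pi_\Gamma[\hat C^{(\ell)}]$.

Let $\bar\alpha(\beta,\Sigma)$ be the stationary acceptance rate of the random-walk move. By Lemma \ref{lem:monotone} below, the equation $\bar\alpha(\hat\beta^{(\ell)},e^t\hat\Gamma^{(\ell)})=\alpha^*$ has a unique root $t^{(\ell)}$. Put $\hat T^{(\ell)}=\Pi_T[t^{(\ell)}]$, and let $\hat\theta$ be the parameter determined by these values.

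\begin{theorem}\label{thm:limit}
Consider \eqref{eq:rho}--\eqref{eq:T}, either with bounded scales under {\rm(A1)--(A2)} or with free scales under {\rm(A1)--(A3)}.
\begin{enumerate}[\rm(i)]
\item Almost surely $\brho_n\to\hat\brho$, and $(\mu_n^{(\ell)},\Gamma_n^{(\ell)},T_n^{(\ell)})\to(\hat\mu^{(\ell)},\hat\Gamma^{(\ell)},\hat T^{(\ell)})$ for every $\ell$.
\item Let $f$ be measurable with $|f(\bx)|\le C\sum_\ell\pi(x^{(\ell)})^{-\kappa}$, where $0<\kappa<\hat\beta^{(L)}/2$. Then $n^{-1}\sum_{j=1}^nf(\bX_j)\to\bpi_{\hat\bbeta}(f)$ almost surely.
\item If in addition $\kappa<\hat\beta^{(L)}/4$ and $f$ depends only on $x^{(1)}$, then
\[
 \frac1{\sqrt n}\sum_{j=1}^n\big(f(X_j^{(1)})-\pi(f)\big)\longrightarrow N\big(0,\sigma^2(f)\big)
\]
in distribution, where $\sigma^2(f)$ is the asymptotic variance of $f$ for the Markov kernel $\bP_{\hat\theta}$.
\end{enumerate}
\end{theorem}

\begin{remark}
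Theorem 10 of \cite{mmv} assumes that the user has chosen a constraint interval containing every $\hat\rho^{(\ell)}$. Here no constraint set has to contain an unknown quantity. Any $\varepsilon\in(0,1]$ is allowed, and with free scales it only bounds the condition number of the proposals. For $\varepsilon=1$ we have $\Gamma_n\equiv I$, and the algorithm reduces to the unconstrained recursions \eqref{eq:rho} and \eqref{eq:T}.
\end{remark}

\begin{remark}
We do not know whether (A3)(ii) is necessary. It enters the argument through Lemma \ref{lem:scale}, where an inflated scale must shrink faster than a temperature gap can reopen. Our proofs also rely on $\Pi_\Gamma$, whose removal is delicate even for one chain \cite{vihola-collapse}.
\end{remark}

\section{Examples}\label{sec:examples}

Suppose that $U$ is differentiable and that, for all $x$ and all $|z|\le1$,
\begin{equation}\label{eq:taylor}
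 U(x+z)-U(x)\le z\cdot\nabla U(x)+C(1+|\nabla U(x)|)|z|^2 .
\end{equation}
Then (A3)(iii) holds for every $\alpha^*<1/2$. Indeed, write $\nabla U(x)=|\nabla U(x)|v$ with $|v|=1$, and take $z=s\Gamma^{1/2}Z$. On the event $\{v\cdot z\le-C|z|^2,\ |z|\le1\}$ the energy rises by at most $C|z|^2$. The probability of this event tends to $1/2$ as $s\to0$, uniformly in $v$ and $\Gamma$.

\subsection{Mixtures of Gaussians}

Let $\pi$ be a finite Gaussian mixture with means $m_j$ and positive definite precision matrices $A_j$. Then $\nabla U(x)=\sum_ja_j(x)A_j(x-m_j)$, where the $a_j(x)$ are the conditional probabilities of the components. For large $|x|$, it follows that $\partial_rU$ and $|\nabla U|$ are of order $|x|$ and that $U$ is of order $|x|^2$. The Hessian of $U$ is $\sum_ja_j(x)A_j$ minus a covariance matrix, so \eqref{eq:taylor} holds.

Thus (A1) and (A3)(i) hold with $p=2$, and (A3)(iii) holds for $\alpha^*=0.234$. For this rate the bound in (A3)(ii) exceeds $0.305$. With free scales one may therefore take $\gamma_{n,1}=0.3(n+1)^{-0.6}$ and $\gamma_{n,2}=\gamma_{n,3}=(n+1)^{-0.6}$, in any dimension and with any number of levels. Equal step sizes are covered for bounded scales only.

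\subsection{Polynomial potentials}

Let $U$ be a polynomial of degree $p\ge2$ whose leading homogeneous part is positive away from the origin, as in lattice models with double-well potentials. By Euler's identity, $\partial_rU$ and $|\nabla U|$ are of order $|x|^{p-1}$ at infinity. Also $U$ is of order $|x|^p$ and its Hessian is $O(|x|^{p-2})$. Hence (A1), (A3)(i) and \eqref{eq:taylor} hold.

\section{Proofs}\label{sec:proofs}

We refer to the hypotheses of Theorems \ref{thm:temp} and \ref{thm:free} as Settings I and II. The positive constants $c$ and $C$ may change from line to line.

\subsection{Block averages and energy estimates}\label{sec:blocks}

As is customary in stochastic approximation \cite{ky}, we average over blocks on which the parameters hardly change. Take $\zeta=1/4$ in Setting I. Take $\zeta\in(1/p,\xi_3)$ in Setting II, where (A3)(ii) forces $\xi_1\ge\xi_3$. Define
\[
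 n_1=1,\qquad n_{i+1}=n_i+\lceil n_i^\zeta\rceil,\qquad I_i=\{n_i+1,\dots,n_{i+1}\}.
\]
The oscillation of $\brho_n$ over $[n_i,n_{i+2}]$ tends to zero, and in Setting II so does that of $T_n^{(\ell)}$. The same holds for $\bbeta_n$, because $\sum_j|\partial\beta^{(\ell)}/\partial\rho^{(j)}|=\beta^{(\ell)}\log(1/\beta^{(\ell)})\le1$.

We argue along a fixed sample path. Suppose that an infinite set of blocks has been chosen, together with a free ultrafilter on it. For a bounded sequence $(f_n)$, let $\av{f_n}$ be the limit of $|I_i|^{-1}\sum_{n\in I_i}f_n$ along the ultrafilter. This functional is linear, positive and invariant under shifts of $n$.

Let $(f_n)$ be bounded and adapted, and let $l\ge1$. The block averages of $f_{n+l}-\E[f_{n+l}\mid\F_n]$ tend to zero almost surely, by Azuma's inequality on the residue classes modulo $l$ and the Borel--Cantelli lemma. Hence, simultaneously for all choices of blocks,
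\begin{equation}\label{eq:principle}
 \av{f_n}=\av{\E[f_{n+l}\mid\F_n]}=\av{\E[f_n\mid\F_{n-1},\bar\bX_{n-1}]} .
\end{equation}
The last expression is obtained by applying the first equality, with $l=1$, to the sequence inside it. With $W_n=\sum_{j=0}^Lw_n^{(j)}$, Chernoff's bound similarly gives
\begin{equation}\label{eq:W}
 |I_i|^{-1}\sum_{n\in I_i}W_n\to L+1\quad\text{almost surely.}
\end{equation}
All auxiliary constants below can be taken rational. We therefore use \eqref{eq:principle} for countably many sequences only, and discard one null set.

Suppose that a real sequence $(\vartheta_n)$ is unbounded above and that its oscillation over $[n_i,n_{i+1}]$ tends to zero. The records of $(\vartheta_{n_i})$ give infinitely many blocks on which $\vartheta_n\to\infty$ and $\vartheta_{n_{i+1}}\ge\vartheta_{n_i}$. We call these the \emph{record blocks} of $\vartheta$. Since $\gamma_{n,j}/\gamma_{n_i,j}\to1$ uniformly over $n\in I_i$,
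\begin{equation}\label{eq:record}
 \pm\big(\av{\varpi_n^{(\ell)}}-\alpha^*\big)\ge0\quad\text{on the record blocks of }\pm\rho^{(\ell)} .
\end{equation}
This remains true on any infinite subset of these blocks. In Setting II the same holds for $\alpha^{(\ell)}$ and $T^{(\ell)}$.

The first lemma is a form of the cone argument of Jarner and Hansen \cite{jh}.

\begin{lemma}\label{lem:down}
Assume {\rm(A1)}, and let $\Sigma$ range over a compact set of positive definite matrices. There are $\eta_0>0$ and $R_0$ with the following property. For $|x|\ge R_0$, with probability at least $\eta_0$ the proposal $Y\sim N(x,\Sigma)$ satisfies $U(Y)<U(x)$ and
\[
 \psi(U(Y))\le\psi(U(x))-\tfrac12\inf_{|y|\ge|x|-2}\partial_r(\psi\circ U)(y)
\]
for every increasing differentiable $\psi$.
\end{lemma}

\begin{proof}
Take $a\in(0,1]$ with $\partial_rU\ge a|\nabla U|>0$ outside a ball. Let $|z+x/|x||\le a/4$. If $|x|$ is large, then $|z+y/|y||\le a/2$ for every $y$ on the segment from $x$ to $x+z$. On this segment $z\cdot\nabla U(y)\le-\frac12\partial_rU(y)$, and the mean value theorem gives the claim for $Y=x+z$. The Gaussian measure of the set of such $z$ is bounded below.
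\end{proof}

For $1\le k\le L$ and $b>0$, our induction hypothesis on the path is
\begin{equation}\label{eq:Hk}
 \beta_n^{(k)}\ge b\quad\text{for all }n.
\end{equation}
It does not prevent a state of very high energy from entering the first $k$ levels. The next lemma shows that such states are soon sorted out again.

\begin{lemma}\label{lem:energy}
Suppose that \eqref{eq:Hk} holds. There are times $\tau_i\ge n_i$ with $\tau_i-n_i=o(|I_i|)$ such that $e_i=\sum_{j\le k}U(X^{(j)}_{\tau_i})$ is $O(|I_i|)$ in Setting I and $O(n_i)$ in Setting II.
\end{lemma}

\begin{proof}
For $k\le\ell\le L$, let $E^\ell(\bx)$ be the sum of the $k$ smallest values among $U(x^{(1)}),\dots,U(x^{(\ell)})$. Suppose that $\Delta^{(\ell)}_{n-1}\ge\delta$, so that $\beta^{(j)}_{n-1}\ge\delta$ for $j\le\ell$. A swap with $J_n\ne\ell$ leaves $E^\ell$ unchanged, and one with $J_n=\ell$ raises it by at most $w_n^{(0)}/\delta$. The random walk at a level $j\le\ell$ raises the energy there by at most $w_n^{(j)}/\delta$. So step $n$ raises $E^\ell$ by at most $W_n/\delta$.

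We define a \emph{sorting attempt} for $\ell$, which only observes the chain. At its start, mark $k$ levels that realise $E^\ell$. While the marked set is not $\{1,\dots,k\}$, take the least unmarked $j$ such that $j+1$ is marked, and proceed as follows.
\begin{itemize}
\item If the energy at $j$ is at most that at $j+1$, move the mark to $j$ at once.
\item Otherwise wait for one step. The attempt fails unless the swap index is $j$. If it is $j$, the swap is accepted, and the mark moves to $j$ with its state.
\end{itemize}
Each stage lowers the sum of the marked levels by one. An attempt therefore takes at most $L^2$ steps and succeeds with conditional probability at least $L^{-L^2}$. During a successful attempt, the total marked energy can rise only through random-walk moves at levels $j\le\ell$.

Start attempts at the times $n_i,\ n_i+L^2,\ n_i+2L^2,\dots$. By the Borel--Cantelli lemma, for all large $i$ and all $\ell$, one of the first $\lceil\log^2n_i\rceil$ attempts succeeds.

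Since $\sum_{\ell\ge k}\Delta^{(\ell)}_{n_i}\ge b$, some $\ell=\ell_i\ge k$ has $\Delta^{(\ell)}_{n_i}\ge b/L$. For large $i$ we then have $\Delta_n^{(\ell)}\ge\delta=b/(2L)$ on $[n_i,n_{i+2}]$. Let $\tau_{i+1}$ be the end of the first successful attempt for $\ell_i$ from time $n_{i+1}$ on. Because $E^\ell(\bX_{\tau_i})\le e_i$, the preceding bounds and \eqref{eq:W} give
\[
 e_{i+1}\le e_i+C_0|I_i|,\qquad C_0=3(L+1)/\delta,
\]
for large $i$. Thus $e_i=O(n_i)$.

In Setting I, fix $t>C_0/\eta_0$. Let $f_n$ indicate that either $E^\ell(\bar\bX_{n-1})\le h$, or the highest of the $k$ energies counted in $E^\ell(\bar\bX_{n-1})$ drops by at least $t$ in the random-walk move. For large $h$, Lemma \ref{lem:down} and (A1) give $\E[f_n\mid\F_{n-1}]\ge\eta_0$. The block averages of $f_n$ are therefore at least $\eta_0-o(1)$, for every $\ell$.

If $E^{\ell_i}(\bar\bX_{n-1})\le h$ for some $n\in(\tau_i,n_{i+1}]$, then $e_{i+1}\le h+C_0|I_i|$. Otherwise
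\[
 e_{i+1}\le e_i+(C_0-t\eta_0+o(1))|I_i|\le e_i
\]
for large $i$. Since $|I_i|$ is non-decreasing, $e_i=O(|I_i|)$.
\end{proof}

Let $\psi$ be concave and increasing with $\psi(0)=0$. Let $D_i(\psi)$ be the sum of all decreases of $\psi\circ U$ caused by random-walk moves at levels $j\le k$ during $(\tau_i,n_{i+1}]$. Suppose that $\Delta^{(k)}_n\ge\delta$ on $[n_i,n_{i+1}]$. The non-negative quantity $\sum_{j\le k}\psi(U(x^{(j)}))$ is affected only by these moves and by swaps with index $k$. Each of them raises it by at most $\psi(W_n/\delta)$. Hence
\begin{equation}\label{eq:dissipation}
 D_i(\psi)\le k\psi(e_i)+(k+1)\sum_{n\in I_i}\psi(W_n/\delta).
\end{equation}

\begin{lemma}\label{lem:tight}
Suppose that \eqref{eq:Hk} holds. Suppose also that, on the chosen blocks, $\Delta_n^{(k)}\ge\delta>0$ and $\Sigma_n^{(1)},\dots,\Sigma_n^{(k)}$ stay in a compact set of positive definite matrices. Then
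\[
 \lim_{R\to\infty}\av{\ind{X_n^{(1:k)}\notin\B_R^k}}=0 .
\]
\end{lemma}

\begin{proof}
Fix $t>0$. In Setting I take $\psi(u)=u$. In Setting II take
\[
 \psi(u)=ph^{1-1/p}\big[(u+h)^{1/p}-h^{1/p}\big].
\]
In both cases $\psi(u)\le u$. By (A1), or by (A3)(i) with $h$ large enough, $\liminf_{|x|\to\infty}\partial_r(\psi\circ U)>2t$. In Setting II, $\psi(e_i)=O(n_i^{1/p})=o(|I_i|)$. So Lemma \ref{lem:energy}, \eqref{eq:W} and \eqref{eq:dissipation} give $\limsup D_i(\psi)/|I_i|\le C$ on the chosen blocks, with $C$ independent of $t$.

The limiting frequency of decreases of size at least $t$ is therefore at most $C/t$. By Lemma \ref{lem:down} and \eqref{eq:principle}, there is $R_t$ such that
\[
 \eta_0\av{\ind{|\bar X_{n-1}^{(j)}|>R_t}}\le C/t,\qquad j\le k.
\]
Finally, $U(X_n^{(j)})\le U(\bar X_{n-1}^{(j)})+W_n/\delta$ and $\av{\ind{W_n>t}}\le(L+1)/t$. The sublevel sets of $U$ are bounded, so the claim follows on letting $t\to\infty$.
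\end{proof}

\subsection{Proof of Theorem \ref{thm:temp}}

We first show that a very hot chain spends almost no time in a bounded set.

\begin{proposition}\label{prop:escape1}
In Setting I, suppose that \eqref{eq:Hk} holds with $k<L$ and that $\rho_n^{(k)}\to\infty$ on the chosen blocks. Then
\begin{equation}\label{eq:escape}
 \av{\ind{X_n^{(1:k+1)}\in\B_R^{k+1}}}=0\quad\text{for every }R.
\end{equation}
\end{proposition}

\begin{proof}
On the chosen blocks $\beta_n^{(j)}\to0$ for $j>k$, and eventually $\Delta_n^{(k)}\ge\delta=b/2$. For integers $r\ge1$ let $\mathsf S_r=\{x:r\le|x|\le r+1\}$. We bound $q_r=\av{\ind{\bar X_{n-1}^{(k+1)}\in\mathsf S_r}}$ from above and from below.

\emph{An exponential moment.} Put $V_n=\sum_{j\le k}\exp(\kappa U(X_n^{(j)}))$ with $0<\kappa<\delta$, and let $a=\E\exp(\kappa w_n^{(0)}/\delta)=\delta/(\delta-\kappa)$. The swap multiplies the sum by at most $a$ in conditional mean. The random walk multiplies each term by at most $a$ in conditional mean. By Lemma \ref{lem:down}, this factor improves to $a-\eta_0/2$ outside a large ball. Choose $\kappa$ so that $\lambda=a(a-\eta_0/2)<1$. Then, for each fixed $l$ and on all late chosen blocks,
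\[
 \E[V_{n+l}\wedge A\mid\F_n]\le(\lambda^lV_n+C)\wedge A ,
\]
with $C$ independent of $l$ and $A$. Apply \eqref{eq:principle}, and let $l\to\infty$ using Lemma \ref{lem:tight}. We obtain $\av{V_n\wedge A}\le C$ for every $A$.

\emph{The upper bound.} Define
\[
 g(x)=(|x|-r)_+-\varphi(x),\qquad \varphi(x)=\int_0^{|x|}\Big(1\wedge\frac{(t-r)_+}{A}\Big)\ud t .
\]
Then $0\le g(x)\le A\wedge(|x|-r)_+$, the function $g$ is constant outside $\B_{r+A}$, and $\nabla\varphi$ is $(1/A)$-Lipschitz. For a proposal $Y$ from $x\ne0$, we have
\[
 (|Y|-r)_+\ge\Big(|x|-r+\frac{x}{|x|}\cdot(Y-x)\Big)_+ .
\]
It follows that, for all $x$,
\[
 \E g(Y)-g(x)\ge c\,\ind{x\in\mathsf S_r}-C/A,
\]
with $c$ and $C$ independent of $r$ and $A$. At inverse temperature $\beta$, rejections change the left side by at most
\[
 A\,\E\big[(1\wedge\beta U(Y))\,\ind{|x|\wedge|Y|\le r+A}\big].
\]
This tends to zero as $\beta\to0$, uniformly in $x$.

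Now consider the bounded function $F(\bx)=\sum_{j>k}g(x^{(j)})$. Among swaps, only the one with index $k$ changes it. That swap is accepted with probability at most $\exp(-\kappa[U(X_n^{(k+1)})-U(X_n^{(k)})])$. It therefore lowers $F$ by at most $A\wedge\epsilon_rV_n$ in conditional mean, where
\[
 \epsilon_r=\sup_{|x|\ge r}|x|e^{-\kappa U(x)} .
\]
By \eqref{eq:principle},
\[
 0=\av{F(\bX_{n+1})-F(\bX_n)}\ge cq_r-C/A-C\epsilon_r .
\]
Letting $A\to\infty$ gives $q_r\le C\epsilon_r$. Since $U(x)/|x|\to\infty$, the sequence $q_r$ decays faster than any exponential.

\emph{The lower bound.} Let $q$ be the left side of \eqref{eq:escape}. Choose an integer $r_0$ with $U(x)\ge1+\sup_{\B_R}U$ for $|x|\ge r_0$, and let $r\ge r_0$. Starting from $X_n^{(1:k+1)}\in\B_R^{k+1}$, consider the following sequence of steps. The swap index is always $k$, and every swap after the first is rejected. The first $k$ chains remain in $\B_R$. The chain at level $k+1$ moves successively into $\mathsf S_{r_0},\mathsf S_{r_0+1},\dots,\mathsf S_r$, and one more swap is then rejected.

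Each required rejection has probability at least $1-e^{-\delta}$. On late blocks, each required proposal at level $k+1$ is accepted with probability at least $1/2$. So each step has conditional probability at least some $c\in(0,1)$ independent of $r$. By \eqref{eq:principle}, $q_r\ge qc^{r+1}$. Comparing the two bounds gives $q=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:temp}]
Hypothesis \eqref{eq:Hk} holds for $k=1$. Suppose that it holds for some $k<L$ and that $\rho_n^{(k)}$ is unbounded above. Choose the record blocks of $\rho^{(k)}$. By \eqref{eq:escape}, for any $R$ and all large $R'$,
\[
 \av{\varpi_n^{(k)}}\le\av{\ind{X_n^{(1:k)}\notin\B_R^k}}
 +\exp\Big(-\frac b2\Big[\inf_{|x|>R'}U(x)-\sup_{\B_R}U\Big]\Big).
\]
Let $R'\to\infty$ and then $R\to\infty$. Lemma \ref{lem:tight} gives $\av{\varpi_n^{(k)}}=0$, contrary to \eqref{eq:record}. So $\rho_n^{(k)}$ is bounded above, and \eqref{eq:Hk} holds for $k+1$ with a smaller $b$.

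By induction \eqref{eq:Hk} holds for $k=L$. Since $\Delta^{(L)}=\beta^{(L)}$, Lemma \ref{lem:tight} now applies with $k=L$ to any choice of blocks. Suppose that some $\rho_n^{(\ell)}$ is unbounded below. On the record blocks of $-\rho^{(\ell)}$ we have $\Delta_n^{(\ell)}\le\exp(\rho_n^{(\ell)})\to0$. Hence $\av{\varpi_n^{(\ell)}}=1$, again contrary to \eqref{eq:record}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:free}}

We work in Setting II and write $G=U^{1/p}$. The first two lemmas control the scales.

\begin{lemma}\label{lem:anti}
For $x\in\R^d$, $s,\eta>0$, $\Gamma\in\M_\varepsilon$ and $Y\sim N(x,s^2\Gamma)$,
\[
 \PP\big(|G(Y)-G(x)|\le\eta s\big)\le C(\eta+s^{-d}).
\]
\end{lemma}

\begin{proof}
The density of $Y$ is at most $Cs^{-d}\exp(-a|y-x|^2/s^2)$ with $a=\varepsilon/2$. By (A3)(i), $\partial_rG\ge c$ outside a ball, and that ball has probability at most $Cs^{-d}$. Outside it, the set in question meets each ray from the origin in length at most $C\eta s$. For a unit vector $v$ and $r\ge0$,
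\[
 r^{d-1}e^{-a|rv-x|^2/s^2}\le\frac{e^a}{s}\int_0^\infty t^{d-1}e^{-a|tv-x|^2/(2s^2)}\,\ud t ,
\]
because $|tv-x|^2\le2|rv-x|^2+2s^2$ for $t\in[r,r+s]$. The right side does not depend on $r$, and its integral over $v$ is $Cs^{d-1}$. Integration in polar coordinates completes the proof.
\end{proof}

\begin{lemma}\label{lem:scale}
Every $T_n^{(j)}$ is bounded below. Suppose that \eqref{eq:Hk} holds, and put $\chi_n=(-\rho_n^{(k)})_+$ if $k<L$ and $\chi_n=0$ if $k=L$. Then
\[
 \sup_n\Big(T_n^{(j)}-\frac2p\chi_n\Big)<\infty,\qquad j\le k .
\]
\end{lemma}

\begin{proof}
Lowering $\beta$ can only increase an acceptance probability. So (A3)(iii) and \eqref{eq:principle} would give $\av{\alpha_n^{(j)}}>\alpha^*$ on record blocks of $-T^{(j)}$. This is impossible, which proves the first claim.

Suppose that $\vartheta_n=T_n^{(j)}-2\chi_n/p$ is unbounded above, and choose its record blocks. We have
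\[
 \vartheta_n-\vartheta_{n-1}\le\gamma_{n,3}(\alpha_n^{(j)}-\alpha^*)+\frac2p(1-\alpha^*)\gamma_{n,1}.
\]
Hence (A3)(ii) implies $\av{\alpha_n^{(j)}}>0$.

Put $s_n=\exp(T_n^{(j)}/2)$, and let $\delta_i$ be the minimum of $\Delta_n^{(k)}$ over $[n_i,n_{i+1}]$. Since $\Delta_n^{(k)}\ge be^{-\chi_n}/2$, we have $s_{n_i}\to\infty$ and $\delta_i^{-1/p}=o(s_{n_i})$ on the chosen blocks. Take $\psi(u)=u^{1/p}$ in \eqref{eq:dissipation}. By Lemma \ref{lem:energy} and \eqref{eq:W},
\[
 D_i(\psi)\le Cn_i^{1/p}+C|I_i|\delta_i^{-1/p}=o(s_{n_i}|I_i|).
\]

Fix $\eta>0$, and classify the proposals at level $j$ by their increment of $G$. Those with increment below $-\eta s_{n-1}$ are always accepted, so the last display shows that they have limiting frequency zero. Those with increment in $[-\eta s_{n-1},\eta s_{n-1}]$ have limiting frequency at most $C\eta$, by Lemma \ref{lem:anti} and \eqref{eq:principle}. The others raise $U$ by at least $(\eta s_{n-1})^p$, so their acceptance probability tends to zero by \eqref{eq:Hk}. Thus $\av{\alpha_n^{(j)}}\le C\eta$ for every $\eta$, a contradiction.
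\end{proof}

Lemma \ref{lem:scale} gives no upper bound on the scales at levels $j>k$. Those chains may reject all their proposals, so the proof of Proposition \ref{prop:escape1} does not apply. We compare the algorithm instead with a \emph{reduced chain}, in which the remote states form an environment that ignores the positions of the nearby states.

Fix integers $k<m\le L$, numbers
\[
 1=\tilde\beta_1\ge\dots\ge\tilde\beta_k>0=\tilde\beta_{k+1}=\dots=\tilde\beta_m,
\]
and a set $\mathsf F\subset\{k+1,\dots,L\}$ of \emph{frozen} levels. The environment consists of the swap indices, the variables $(\mu^{(j)},\Gamma^{(j)})_{j\le L}$, and a configuration $z\in(\R^d\cup\{*\})^L$. Exactly $m$ entries of $z$ are stars, and these include the first $k$. The environment follows the algorithm with these changes:
\begin{itemize}
\item $\bbeta$ and $T^{(1:L)}$ are held at their initial values;
\item a star has energy $0$ in swaps, has position $0$ in \eqref{eq:mu} and \eqref{eq:Gamma}, and makes no random-walk move;
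\item a swap with index at most $k$ leaves $z$ unchanged.
\end{itemize}

The other component of the reduced chain is $y=(y_1,\dots,y_m)\in(\R^d)^m$. The point $y_j$ is attached to the $j$th star, counted from level $1$. If the swap index selects two stars, the $j$th and the $(j+1)$th, then $y_j$ and $y_{j+1}$ are exchanged with probability
\[
 1\wedge\exp\big(-(\tilde\beta_j-\tilde\beta_{j+1})[U(y_{j+1})-U(y_j)]\big).
\]
Next, each $y_j$ whose level is not frozen makes a random-walk Metropolis move at inverse temperature $\tilde\beta_j$, with the proposal covariance of its level. These updates use random numbers independent of the environment.

Given the whole environment, $y(0),y(1),\dots$ is thus an inhomogeneous Markov chain. Each of its kernels preserves
\[
 \Lambda(\ud y)=\prod_{j\le m}e^{-\tilde\beta_jU(y_j)}\,\ud y_j ,
\]
which has infinite mass because $m>k$.

\begin{lemma}\label{lem:reduced}
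Fix $R$ and $K$, and suppose that $|T^{(j)}|\le K$ for $j\notin\mathsf F$. There are numbers $\omega_N\to0$ such that, for every initial state and starting time of the reduced chain,
\[
 \frac1N\sum_{l=1}^N\PP\big(y(l)\in\B_R^m\big)\le\omega_N .
\]
\end{lemma}

\begin{proof}
We follow the mass of a positive part, a classical device for Markov operators (see \cite{foguel}). Fix $a>0$, and choose $R'\ge R$ so that $\mathsf D=\B_{R'}^m$ has $a\Lambda(\mathsf D)\ge2$. Let $\upsilon$ be the uniform distribution on $\mathsf D$.

From any configuration $z$, consider the following word of swap indices. First bring the stars to levels $1,\dots,m$ by adjacent swaps. These are all accepted, since stars have energy $0$. Then repeat the sweep $1,2,\dots,m-1$ a total of $m$ times. The word has length at most $N_0=2L^2$.

While $y\in\mathsf D$, each exchange of two stars is accepted with probability bounded below. Each move at a level outside $\mathsf F$ has a density bounded below on $\B_{R'}$, and points at frozen levels stay where they are. If all the exchanges are accepted, each of the $m$ points makes a move at level $1$, which is not frozen. So, for any environment that follows the word, the kernel $Q$ of $y$ over the word satisfies
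\begin{equation}\label{eq:minor}
 Q(y,\cdot)\ge\eta\,\upsilon(\cdot),\qquad y\in\mathsf D,
\end{equation}
with $\eta>0$ independent of the environment.

Let $\nu_l$ be the law of $y(l)$ given the environment. It depends on the environment only up to time $l$. Let $\sigma_l^+$ and $\sigma_l^-$ be the positive and negative parts of $\nu_l-a\Lambda$, and let $\Phi_l\in[0,1]$ be the mass of $\sigma_l^+$. Since $\Lambda$ is invariant, $\Phi_l$ is non-increasing.

Put $s_l=\sigma_l^+(\mathsf D)$. Then $s_l\le1\le\sigma_l^-(\mathsf D)$. If the word follows time $l$, then by \eqref{eq:minor} both $\sigma_l^+Q$ and $\sigma_l^-Q$ dominate $\eta s_l\upsilon$. This common part cancels, so $\Phi_{l+N_0}\le\Phi_l-\eta s_l$. The word has conditional probability at least $L^{-N_0}$, and therefore
\[
 \eta L^{-N_0}\sum_{l=1}^N\E s_l\le\sum_{l=1}^N\E[\Phi_l-\Phi_{l+N_0}]\le N_0 .
\]
Finally $\nu_l(\B_R^m)\le a\Lambda(\B_R^m)+s_l$. The average in the statement is thus at most $a\Lambda(\B_R^m)+N_0L^{N_0}/(\eta N)$, and $a$ was arbitrary.
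\end{proof}

\begin{proposition}\label{prop:escape2}
Suppose that \eqref{eq:Hk} holds with $k<L$. Suppose that, on the chosen blocks, $\rho_n^{(k)}\to\infty$, each $\beta_n^{(j)}$ converges, and each $T_n^{(j)}$ converges in $(-\infty,\infty]$, with a finite limit for $j\le k$. Then \eqref{eq:escape} holds.
\end{proposition}

\begin{proof}
Let $\tilde\beta_j$ be the limit of $\beta_n^{(j)}$, and let $\mathsf F$ be the set of levels at which $T_n^{(j)}\to\infty$. Let $\mathsf A_{m,R}$ be the set of configurations with at least $m$ states in $\B_R$, including the first $k$. We prove by downward induction on $m=L+1,\dots,k+1$ that
\begin{equation}\label{eq:Am}
 \av{\ind{\bX_n\in\mathsf A_{m,R}}}=0\quad\text{for every }R .
\end{equation}
This is trivial for $m=L+1$, and for $m=k+1$ it is \eqref{eq:escape}. Assume it for $m+1$. Fix $R$ and $N$, and put $f_n=\ind{\bX_n\in\mathsf A_{m,R}}$.

\emph{Step 1: coupling.} Consider any sequence of times $n\to\infty$ in the chosen blocks at which $\bX_n\in\mathsf A_{m,R}\setminus\mathsf A_{m+1,R_n}$, where $R_n\to\infty$. We claim that along this sequence
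\begin{equation}\label{eq:claim}
 \limsup\ \E\Big[\frac1N\sum_{l=1}^Nf_{n+l}\Bigm|\F_n\Big]\le\omega_N .
\end{equation}
The states and parameters together form a Markov chain, so we may regard their values at time $n$ as deterministic initial conditions. Exactly $m$ states lie in $\B_R$, and the others tend to infinity. Start the reduced chain from the same values, with stars in place of those $m$ states. All convergence in this step is in probability, over the next $N$ steps.

We use three facts.

(a) A state that tends to infinity still does so after a random-walk move, at any scale. Indeed, the $N(0,s^2\Gamma)$ density at $v$ is at most $C|v|^{-d}$, uniformly in $s>0$ and $\Gamma\in\M_\varepsilon$.

(b) Holding $\bbeta$ at its initial value changes every acceptance probability by $o(1)$. To see this, note that \eqref{eq:T} gives $T_n^{(j)}=o(\sqrt n)$. Since $|Z_n^{(j)}|\le n$ eventually, we also have $\log(1+|\bX_n|)=o(\sqrt n)$ along our path. By (A3)(i), all states and proposals in the next $N$ steps have energy at most $e^{\sqrt n}$ with probability tending to one.

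Over these steps $\log(1/\beta^{(j)})=\sum_{\ell<j}\exp(\rho^{(\ell)})$ changes by a factor $1+O(\gamma_{n,1})$. If it initially exceeds $3\sqrt n$, it stays above $2\sqrt n$. The acceptance probabilities involving $\beta^{(j)}$ or $\Delta^{(j)}$ are then $1-o(1)$. Otherwise $\log\beta^{(j)}$ changes by $O(\sqrt n\gamma_{n,1})=o(1)$. So does $\log\Delta^{(j)}$, because $\rho\mapsto\log(1-\exp(-e^\rho))$ is $1$-Lipschitz. It remains to use
\begin{equation}\label{eq:loglip}
 \big|1\wedge e^{-at}-1\wedge e^{-a't}\big|\le|\log(a/a')|,\qquad a,a'>0,\ t\in\R .
\end{equation}

(c) The map $(A,v)\mapsto\Pi_\Gamma[A+vv^\top]$ is uniformly continuous on $\{0\le A\le\varepsilon^{-1}I\}\times\R^d$. Indeed, with $B=(I+A)^{-1}$,
\[
 (I+A+vv^\top)^{-1}=B-\frac{Bvv^\top B}{1+v^\top Bv},
\]
which has bounded derivatives in $(A,v)$. Clipping the eigenvalues of $A+vv^\top$ amounts to applying a fixed continuous function on $[0,1]$ to this inverse.

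Now couple the two chains by using the same swap indices, and by coupling each proposal and each decision maximally. Call it a \emph{kick} if the algorithm accepts a proposal at a frozen level where the reduced chain has a star. By induction over the steps, the following hold up to the first kick, with probability tending to one. The configuration of the algorithm is $z$ with its stars replaced by $y_1,\dots,y_m$ in order, and the two versions of $(\mu^{(j)},\Gamma^{(j)})$ differ by $o(1)$.

To check the induction step, note that the $y_j$ are bounded in probability, while the other states tend to infinity by (a).
\begin{itemize}
\item Swaps between two stars agree in the limit, since $\beta^{(j)}\to\tilde\beta_j$.
\item A swap with index $k$ between a star and a remote state is rejected in the limit, since $\Delta^{(k)}\ge b/2$.
\item In any other swap, replacing $U(y_j)$ by $0$ changes the acceptance probability by at most $\beta^{(k+1)}U(y_j)=o(1)$, and (b) applies.
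\item The proposal laws are $o(1)$ apart in total variation, since the two versions of $T^{(j)}$ and $\Gamma^{(j)}$ differ by $o(1)$.
\item The random-walk decisions agree in the limit. For remote states this follows from (b). For stars at levels outside $\mathsf F$ it follows from the convergence of the temperatures.
\item The difference in $\mu$ remains $o(1)$, since $\gamma_{n,2}y_j=o(1)$. The same holds for $v=\gamma_{n,2}^{1/2}(X-\mu)$, and hence for $\Gamma$ by (c).
\end{itemize}

At a frozen level the proposal density tends to zero uniformly, so a kicked state tends to infinity. By (a), fewer than $m$ states then lie in $\B_R$ for the remaining steps. Thus $f_{n+l}\le\ind{y(l)\in\B_R^m}$ for all $l\le N$, with probability tending to one. Lemma \ref{lem:reduced} gives \eqref{eq:claim}.

\emph{Step 2: a second moment.} Let $\eta>0$. Since \eqref{eq:claim} holds along every such sequence, there is $R'$ with the following property. At all late times in the chosen blocks with $\bX_n\in\mathsf A_{m,R}\setminus\mathsf A_{m+1,R'}$, the conditional expectation in \eqref{eq:claim} is at most $\omega_N+\eta$. The set $\mathsf A_{m+1,R'}$ has limiting frequency zero by the induction hypothesis. So \eqref{eq:principle} gives $\av{f_nN^{-1}\sum_{l=1}^Nf_{n+l}}\le\omega_N$. By shift invariance and the Cauchy--Schwarz inequality,
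\[
 \av{f_n}^2\le\Big\langle\Big(\frac1N\sum_{l=1}^Nf_{n+l}\Big)^2\Big\rangle\le\frac1N+2\omega_N .
\]
Letting $N\to\infty$ proves \eqref{eq:Am}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Suppose that \eqref{eq:Hk} holds for some $k<L$ and that $\rho_n^{(k)}$ is unbounded above. On its record blocks $\chi_n=0$ eventually. By Lemma \ref{lem:scale}, the scales at levels $j\le k$ are bounded there, and all scales are bounded below. We may therefore choose a subsequence of these blocks to which Lemma \ref{lem:tight} and Proposition \ref{prop:escape2} apply. As in the proof of Theorem \ref{thm:temp}, we get $\av{\varpi_n^{(k)}}=0$, contrary to \eqref{eq:record}.

By induction every $\rho_n^{(k)}$ is bounded above, and \eqref{eq:Hk} holds for $k=L$. Lemma \ref{lem:scale} with $k=L$ shows that all the $T_n^{(j)}$ are bounded. The lower bounds on $\brho_n$ then follow from Lemma \ref{lem:tight} exactly as before.
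\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}}

We first identify the limiting scale. For symmetric unimodal targets, the dependence of the acceptance rate on the scale is studied in \cite{sr}. With Gaussian proposals, monotonicity needs no assumption on the shape of the target.

\begin{lemma}\label{lem:monotone}
For $\beta>0$ and positive definite $\Gamma$, the function $t\mapsto\bar\alpha(\beta,e^t\Gamma)$ is continuous and decreases strictly from $1$ to $0$.
\end{lemma}

\begin{proof}
Let $g$ be the probability density proportional to $\pi^\beta$, and let $q_\Sigma$ be the $N(0,\Sigma)$ density. Let $\phi_u$ be the unitary Fourier transform of $\ind{g>u}$. By Plancherel's theorem,
\[
 \bar\alpha(\beta,\Sigma)=\iint\big(g(x)\wedge g(y)\big)q_\Sigma(y-x)\,\ud x\,\ud y
 =\int e^{-v^\top\Sigma v/2}\int_0^\infty|\phi_u(v)|^2\,\ud u\,\ud v .
\]
The inner integral is a probability density in $v$, and the claim follows.
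\end{proof}

Put $V_\kappa(\bx)=\sum_\ell\exp(\kappa U(x^{(\ell)}))$. We use the following results of \cite{mmv}, which hold under (A1) and (A2).
\begin{enumerate}[(R1)]
\item (Theorem 10.) Suppose that the scales are bounded, and that each $\rho_n^{(\ell)}$ is projected onto a compact interval whose interior contains all the $\hat\rho^{(\ell)}$. Then $\brho_n\to\hat\brho$ almost surely.
\item (Theorems 1 and 3, Proposition 13.) Let $\K$ be the set of $\theta$ with $\Sigma^{(\ell)}\in\M_{1/K}$ and $\Delta^{(\ell)}\ge1/K$ for all $\ell$, and with $\beta^{(L)}\ge2\kappa_0$. For $0<\kappa\le\kappa_0$ there are $C$ and $\lambda<1$ such that, for $\theta,\theta'\in\K$ and $|f|\le V_\kappa$,
\begin{gather*}
 \bP_\theta V_\kappa\le\lambda V_\kappa+C,\qquad|\bP_\theta^nf-\bpi_{\bbeta}(f)|\le C\lambda^nV_\kappa,\\
 |\bP_\theta f-\bP_{\theta'}f|\le C|\theta-\theta'|V_\kappa .
\end{gather*}
\item (Corollary 2, Lemma 22.) In the setting of (R2), let $\hat f_\theta=\sum_{n\ge0}(\bP_\theta^nf-\bpi_{\bbeta}(f))$. Then $\hat f_\theta$ and $\bP_\theta\hat f_\theta$ are bounded and Lipschitz in $\theta\in\K$ for the norm $\sup|\cdot|/V_\kappa$.
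\end{enumerate}
The remaining argument is the Poisson equation method of \cite{am,fmp}.

\begin{proof}[Proof of Theorem \ref{thm:limit}]
\emph{Temperatures.} For a large integer $K$, run a second algorithm on the same inputs, with every $\rho^{(\ell)}$ and $T^{(\ell)}$ also projected onto $[-K,K]$. The two algorithms coincide on the event that these parameters of the first never leave $[-K,K]$. By Theorems \ref{thm:temp} and \ref{thm:free}, the probability of this event tends to one as $K\to\infty$. So (R1) gives $\brho_n\to\hat\brho$ almost surely.

\emph{Localisation.} Fix $\kappa_0<\hat\beta^{(L)}/2$, with $\kappa_0>\kappa$ for part (ii) and $\kappa_0>2\kappa$ for part (iii). For large $K$ we have $\hat\theta\in\K$. Modify the process so that it uses the constant parameter $\hat\theta$ from the first time $n\ge K$ at which $\theta_n\notin\K$. This alters the path with a probability that tends to zero as $K\to\infty$. It therefore suffices to treat the modified process, conditionally on $\F_K$.

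By (R2), $\sup_{n\ge K}\E V_{\kappa_0}(\bX_n)<\infty$. The Borel--Cantelli lemma gives $V_{\kappa_0}(\bX_n)=O(n^2)$, so $\bX_n$ and $\mu_n$ are $O(\log n)$. Projections are $1$-Lipschitz, and hence
\begin{equation}\label{eq:dimin}
 |\theta_n-\theta_{n-1}|=O(n^{-\xi}\log^2n),\qquad\xi=\min_j\xi_j>1/2 .
\end{equation}

\emph{Strong law.} Put $g_n=\bP_{\theta_n}\hat f_{\theta_n}$ and $d_n=\hat f_{\theta_{n-1}}(\bX_n)-g_{n-1}(\bX_{n-1})$. For $n>K$,
\begin{equation}\label{eq:poisson}
\begin{split}
 f(\bX_n)-\bpi_{\bbeta_{n-1}}(f)=d_n&+\big[g_{n-1}(\bX_{n-1})-g_n(\bX_n)\big]\\
 &+(g_n-g_{n-1})(\bX_n).
\end{split}
\end{equation}
The $d_n$ are martingale differences, and both $d_n$ and $g_n(\bX_n)$ are bounded in $L^{\kappa_0/\kappa}$. Since $\kappa_0/\kappa>1$, the martingale strong law and the Borel--Cantelli lemma show that the partial sums of the first two terms are $o(n)$ almost surely. By (R3) and \eqref{eq:dimin}, $\sum_nn^{-1/2}|(g_n-g_{n-1})(\bX_n)|<\infty$ almost surely. Kronecker's lemma shows that the partial sums of the last term are $o(\sqrt n)$. Since $\bpi_{\bbeta_n}(f)\to\bpi_{\hat\bbeta}(f)$, this proves (ii).

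\emph{Proposals.} Use the blocks of Section \ref{sec:blocks} with $\zeta=1/4$. If $f$ has polynomial growth, $\kappa$ can be taken arbitrarily small in \eqref{eq:poisson}. Then $d_n$ is bounded in every $L^q$, and we may assume $V_\kappa(\bX_n)=O(n^{1/8})$. Burkholder's inequality, the Borel--Cantelli lemma and \eqref{eq:dimin} give
\begin{equation}\label{eq:blockLLN}
 |I_i|^{-1}\sum_{n\in I_i}f(\bX_n)\to\bpi_{\hat\bbeta}(f)\quad\text{almost surely.}
\end{equation}

Fix a level and omit its index. We can write $\E[\alpha_{n+1}\mid\F_n]=a_{\theta_n}(\bX_n)$, where $\bpi_{\bbeta}(a_\theta)=\bar\alpha(\beta,\Sigma)$. By \eqref{eq:loglip}, the map $\theta\mapsto a_\theta$ is continuous on $\K$ for the supremum norm. Apply \eqref{eq:blockLLN} for a countable dense set of $\theta$, together with Azuma's inequality. The average of $\alpha_n$ over $I_i$ is then $\bar\alpha(\hat\beta,\Sigma_{n_i})+o(1)$.

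Consider a path that was not altered. Each of \eqref{eq:mu}--\eqref{eq:T} has the form $\vartheta_n=\Pi[\vartheta_{n-1}+\gamma_nH_n]$, where $H_n=O(\log^2n)$ and $\Pi$ is $1$-Lipschitz and fixes $\hat\vartheta$. We treat $\mu$, $\Gamma$ and $T$ in this order, using at each stage the convergence already shown. The average of $H_n$ over $I_i$ is $h(\vartheta_{n_i})+o(1)$, where respectively
\[
 h(\mu)=\hat\mu-\mu,\qquad h(\Gamma)=\hat C-\Gamma,\qquad h(T)=\bar\alpha(\hat\beta,e^T\hat\Gamma)-\alpha^* .
\]
Put $v_i=\vartheta_{n_i}-\hat\vartheta$ and $\bar\gamma_i=\sum_{n\in I_i}\gamma_n$. Expanding the square at each step gives
\[
 |v_{i+1}|^2\le|v_i|^2+2\bar\gamma_i\big[v_i\cdot h(\vartheta_{n_i})+o(1+|v_i|)\big].
\]
For $\mu$ and $\Gamma$ we have $v_i\cdot h(\vartheta_{n_i})\le-|v_i|^2$. For $\Gamma$ this uses the projection inequality $(\Gamma-\hat\Gamma)\cdot(\hat C-\hat\Gamma)\le0$. The sequence $T_n$ is bounded, and by Lemma \ref{lem:monotone} the continuous function $(T-\hat T)h(T)$ is negative at every admissible $T\ne\hat T$.

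In each case, for any $\eta>0$ and large $i$, the bracket is below a negative constant whenever $|v_i|\ge\eta$. Since $\bar\gamma_i\to0$ and $\sum_i\bar\gamma_i=\infty$, we obtain $v_i\to0$. The oscillation of $\vartheta_n$ within a block tends to zero, which completes the proof of (i).

\emph{Central limit theorem.} If $f$ depends only on $x^{(1)}$, then $\bpi_{\bbeta_n}(f)=\pi(f)$. By \eqref{eq:poisson}, the sum in (iii) differs from $\sum_jd_j$ by $o(\sqrt n)$ in probability. The conditional variance of $d_{n+1}$ is $s_{\theta_n}(\bX_n)$, where $s_\theta=\bP_\theta(\hat f_\theta^2)-(\bP_\theta\hat f_\theta)^2$. By (R2) and (R3), $|s_\theta-s_{\hat\theta}|\le C|\theta-\hat\theta|V_{2\kappa}$. Parts (i) and (ii) therefore give
\[
 \frac1n\sum_{j=K}^ns_{\theta_j}(\bX_j)\to\bpi_{\hat\bbeta}(s_{\hat\theta})=\sigma^2(f)\quad\text{almost surely.}
\]
Lindeberg's condition holds because $\kappa_0/\kappa>2$. The martingale central limit theorem gives (iii).
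\end{proof}

\end{document}
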